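\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\smin}{\sigma_{\min}}
\allowdisplaybreaks

\begin{document}

\title{Error Probability Bounds for Invariant Causal Prediction via a Single Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the lower bound of Goddard, Xiang, and Soloveychik on the error probability of invariant causal prediction (ICP) under a total power constraint. We show that it follows in a few lines from one binary test, namely whether the codeword of least energy was sent. The argument holds for every sample size, number of predictors, and number of environments, and it also yields their bound under a constraint on the sent signals. In both cases the conclusion is stronger than the original one. A comparison with orthogonal codes shows that the new bound under the total power constraint has the optimal error exponent.
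\end{abstract}

\section{Introduction}
\noindent Invariant causal prediction (\textsf{ICP})~\cite{peters} looks for the causes of a response among the predictors whose relation to it is the same in all environments. In this work, we study the limits of such a search in the linear Gaussian model of Goddard, Xiang, and Soloveychik~\cite{gxs}. There, one vector $\gamma^*\in\mathbb{R}^m$ with support $S^*$ governs every environment $e$ in a finite set $\Ec$ through
\begin{equation}\label{eq:model}
Y^e=X^e\gamma^*+N^e,\qquad N^e\sim\mathcal{N}(0,\sigma^2I).
\end{equation}
The design $X^e=[x^e_1,\dots,x^e_m]\in\mathbb{R}^{n_e\times m}$ is deterministic, and $\sigma\ge\smin>0$. Each environment is viewed as a Gaussian multiple access channel (\textsf{MAC}) in which an unknown number of senders share the codebook $X^e$.

Lower bounds for a shared codebook were given in~\cite{jin} at positive rates, and in~\cite{gxs22} for \textsf{ICP} at zero rate with one sender and two environments. The main result of~\cite{gxs}, its Proposition~2, allows arbitrarily many senders and environments under a total power constraint. Its proof, the only one we are aware of, adapts Shannon's argument~\cite{shannon}. It bounds the mean squared distance between all pairs of the $2^m$ signals by means of binomial identities, and then deletes codewords one at a time, collecting an error term at each stage.

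We show that neither step is needed. Adding or removing the weakest codeword splits \emph{all} the signals into pairs at the same short distance, so close pairs do not have to be found by averaging and deletion. The binary test that results is classical. It is the genie argument of Forney~\cite{forney}, known in multiuser detection as the single-user bound~\cite{verdu86,verdu98}. The same pairing underlies Assouad's lemma~\cite{assouad}, and genies are used for support recovery in~\cite{reeves,scarlett}. Our contribution is the observation that this test implies, and improves, all the constrained bounds of~\cite{gxs}. Propositions~\ref{prop:one} and~\ref{prop:main} below contain the entire proof of the main result and rely on no cited theorem.

\section{Problem Formulation}
We keep the setting of~\cite{gxs}. Let $\Tc_m$ be the collection of subsets of $\{1,\dots,m\}$. The support $S^*$ is uniform on $\Tc_m$ and independent of the noise. For fixed non-zero numbers $w_1,\dots,w_m$, we have $\gamma^*_i=w_i$ for $i\in S^*$ and $\gamma_i^*=0$ otherwise. Define the (scaled) codewords and the signals by
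\[
a^e_i=w_ix^e_i,\qquad v^e_S=\sum_{i\in S}a^e_i,
\]
so that $Y^e=v^e_{S^*}+N^e$. In each environment, a decoder forms an estimate $\hat S^*_e$ from $Y^e$. The error probability is
\begin{equation}\label{eq:perr}
\Perr=\Ps\{\hat S^*_e\ne S^*\text{ for some }e\in\Ec\}.
\end{equation}
The decoders are arbitrary. They may be randomized, may decline to answer, and may know $X^e$, $w$, and $\sigma$. Hence the bounds also hold when $w$ or $\sigma$ is unknown. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard Gaussian distribution function.

\begin{remark}
In~\cite{gxs}, the signals $v^e_S$ are assumed to be distinct (no collisions). Our propositions do not require this.
\end{remark}

\section{Lower Bounds on Error Probability}
We give three bounds. The first concerns a fixed design, and the other two follow by inserting a constraint into it.

\smallskip
\noindent\underline{\bf Bound I (weakest codeword):}
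A decoder that recovers $S^*$ must in particular decide whether any given codeword was sent. This leads to the single-user bound.

\begin{proposition}\label{prop:one}
For every $e\in\Ec$ and $j\in\{1,\dots,m\}$,
\begin{equation}\label{eq:one}
\Perr\ge\Ps\{\hat S^*_e\ne S^*\}\ge\Phi\left(-\frac{\|a^e_j\|}{2\smin}\right).
\end{equation}
\end{proposition}
\begin{proof}
The first inequality is immediate from~\eqref{eq:perr}. For the second, condition on $S^*\setminus\{j\}=R$. Then $S^*$ is equally likely to be $R$ or $R\cup\{j\}$, and $Y^e$ accordingly has one of two Gaussian densities $f_0,f_1$ with covariance $\sigma^2I$ and means differing by $a_j^e$. Any answer is wrong in at least one of the two cases, so the conditional error probability is at least
\[
\frac12\int\min\{f_0,f_1\}=\Phi\left(-\frac{\|a^e_j\|}{2\sigma}\right).
\]
The equality holds because each density is the smaller one beyond the hyperplane bisecting the two means, which lies at distance $\|a^e_j\|/2$ from each. (If $a^e_j=0$, both sides equal $1/2$.) Average over $R$ and use $\sigma\ge\smin$.
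\end{proof}

\smallskip
\noindent\underline{\bf Bound II (constraint on the codewords):}
Suppose that, for some $P_e>0$,
\begin{equation}\label{eq:P}
\sum_{i=1}^m\|a^e_i\|^2\le mn_eP_e.
\end{equation}
The bound~\eqref{eq:old} below is exactly that of~\cite[Proposition~2]{gxs}.

\begin{proposition}\label{prop:main}
If~\eqref{eq:P} holds in every environment, then
\begin{align}
\Perr&\ge\max_{e\in\Ec}\Phi\left(-\sqrt{\frac{n_eP_e}{4\smin^2}}\right)\label{eq:new}\\
&\ge\max_{e\in\Ec}\sum_{i=1}^{m-1}\frac1{2^i}\Phi\left(-\sqrt{\frac{2^{m-i}(m-i)n_eP_e}{4\smin^2(2^{m-i}-1)}}\right).\label{eq:old}
\end{align}
\end{proposition}
\begin{proof}
By~\eqref{eq:P}, each environment has a codeword with $\|a^e_j\|^2\le n_eP_e$, so~\eqref{eq:one} gives~\eqref{eq:new}. For $1\le i\le m-1$ we have $2^{m-i}(m-i)/(2^{m-i}-1)\ge1$. Thus, for each $e$, every value of $\Phi$ in~\eqref{eq:old} is at most the one in~\eqref{eq:new}, and the weights $2^{-i}$ sum to less than one.
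\end{proof}

This completes the proof of the main result. The one-term form in~\cite[Corollary~1]{gxs} follows in the same way.

\begin{corollary}
If~\eqref{eq:P} holds in every environment, then
\[
\Perr\ge(1-2^{-m/2})\max_{e\in\Ec}\Phi\left(-\sqrt{\frac{2^{m/2}mn_eP_e}{8\smin^2(2^{m/2}-1)}}\right).
\]
\end{corollary}
\begin{proof}
The quantity under the root is the one in~\eqref{eq:new} multiplied by $m/(2-2^{1-m/2})$. This factor exceeds $m/2\ge1$ for $m\ge2$, and it equals $1/(2-\sqrt2)>1$ for $m=1$.
\end{proof}

\smallskip
\noindent\underline{\bf Bound III (constraint on the signals):}
Suppose instead that, for some $Q_e>0$,
\begin{equation}\label{eq:Q}
\sum_{S\in\Tc_m}\|v^e_S\|^2\le2^mn_eQ_e.
\end{equation}
This case is handled in~\cite{gxs} by invoking Shannon's point-to-point bound. It is in fact a special case of Bound~II.

\begin{proposition}\label{prop:Q}
If~\eqref{eq:Q} holds in every environment, then
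\begin{equation}\label{eq:newQ}
\Perr\ge\max_{e\in\Ec}\Phi\left(-\sqrt{\frac{n_eQ_e}{m\smin^2}}\right).
\end{equation}
\end{proposition}
\begin{proof}
The indicators of the events $\{i\in S^*\}$ are independent and have variance $1/4$. Therefore
\[
\frac14\sum_{i=1}^m\|a^e_i\|^2=\Es\|v^e_{S^*}\|^2-\|\Es v^e_{S^*}\|^2\le n_eQ_e.
\]
So~\eqref{eq:P} holds with $P_e=4Q_e/m$, and~\eqref{eq:new} applies.
\end{proof}

We recover~\cite[Proposition~3 and Corollary~2]{gxs}, where a term with a zero denominator is read as $\Phi(-\infty)=0$.

\begin{corollary}
If~\eqref{eq:Q} holds in every environment, then
\begin{align*}
\Perr&\ge\max_{e\in\Ec}\frac1{2^m}\sum_{i=1}^{2^m-1}\Phi\left(-\sqrt{\frac{(2^m-i)n_eQ_e}{2\smin^2(2^m-1-i)}}\right),\\
\Perr&\ge\max_{e\in\Ec}\frac12\Phi\left(-\sqrt{\frac{2^mn_eQ_e}{2\smin^2(2^m-2)}}\right).
\end{align*}
\end{corollary}
\begin{proof}
For $m=1$, both right-hand sides vanish. For $m\ge2$, every quantity under a root is at least $n_eQ_e/(2\smin^2)\ge n_eQ_e/(m\smin^2)$, and in each line the weights sum to less than one. Now apply~\eqref{eq:newQ}.
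\end{proof}

\begin{remark}
The one remaining bound in~\cite{gxs} is its Proposition~1. It states that, without collisions,
\[
\Perr\ge\max_{e\in\Ec}\frac1{2^m}\sum_{S\in\Tc_m}\Phi\left(-\frac{d^e_S}{2\smin}\right),
\]
where $d^e_S$ is the distance from $v^e_S$ to the nearest other signal. The argument there is already short, and we do not improve on it: minimum distance decoding is optimal for a uniform support, and it fails whenever the noise has a component larger than $d^e_S/2$ toward that neighbor. Since $d^e_S\le\|a^e_j\|$ for all $S$ and $j$, this gives a second route to~\eqref{eq:new} when there are no collisions.
\end{remark}

\section{Codes and Comparisons}
\subsection{Tightness}
\noindent\underline{\bf Orthogonal codes.}
Little is lost by testing only one codeword. Let $\sigma=\smin$ and $n_e\ge m$, and take $a^e_1,\dots,a^e_m$ orthogonal with $\|a^e_i\|^2=n_eP_e$. Declare $i\in\hat S^*_e$ when $\langle Y^e,a^e_i\rangle>n_eP_e/2$. Each such decision is wrong with probability
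\[
p_e=\Phi\left(-\sqrt{\frac{n_eP_e}{4\smin^2}}\right).
\]
By~\eqref{eq:new} and the union bound, the infimum $\Perr^*$ of the error probability over all decoders and all designs satisfying~\eqref{eq:P} obeys
\begin{equation}\label{eq:tight}
\max_{e\in\Ec}p_e\le\Perr^*\le m|\Ec|\max_{e\in\Ec}p_e.
\end{equation}

\smallskip
\noindent\underline{\bf Error exponent.}
Fix $m$, $\Ec$, and the $P_e$, and let $n_e=n\to\infty$. Since $\ln\Phi(-t)\sim-t^2/2$ as $t\to\infty$, \eqref{eq:tight} gives
\[
\lim_{n\to\infty}-\frac1n\ln\Perr^*=\frac{\min_{e}P_e}{8\smin^2}.
\]
Orthogonal codes therefore attain the optimal exponent, which answers, at the level of exponents, the question about optimal codes raised in~\cite[Section~IV]{gxs}. For $m\ge2$, the slowest decaying term of~\eqref{eq:old} is the one with $i=m-1$, so that bound has exponent $\min_eP_e/(4\smin^2)$, twice the true value.

\subsection{Pooled decoding}
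As in~\cite{gxs}, the estimate $\hat S^*_e$ above uses the response of one environment. Suppose that a decoder may use all the responses, and that the noises are independent across environments. Stacking the data gives a single instance of~\eqref{eq:model} whose codewords have total energy at most $m\sum_en_eP_e$ under~\eqref{eq:P}. By~\eqref{eq:new}, any such decoder fails with probability at least
\[
\Phi\left(-\sqrt{\frac{\sum_{e\in\Ec}n_eP_e}{4\smin^2}}\right).
\]

\end{document}
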